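# Reversed Wolfe constants in a nonmonotone hybrid conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of Wolfe line searches takes the sufficient decrease constant $\rho$ below the curvature constant $\sigma$. Li and Yang analyze their nonmonotone hybrid conjugate gradient method in this setting, but run it with $\rho=0.45$ and $\sigma=0.39$. We ask when such a line search has a solution, and whether nonmonotonicity helps. A stepsize is guaranteed on all polynomials of degree at most $2m$ that are bounded below if and only if $\rho\le\sigma+(1-\sigma)/(m(m+1))$, whatever the averaging weights. On smooth strongly convex functions with condition number $\kappa$, averaging does help, and the memory needed has the exact order $\kappa(\rho-\sigma)^2$. This law is proved for an average with constant memory and a raised initial value, for the shortest step allowed by the curvature condition, and for a hybrid parameter strictly below its upper limit. The dimension is unrestricted.

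**Keywords:** unconstrained optimization; hybrid conjugate gradient method; nonmonotone Wolfe line search; existence of stepsizes; Lobatto quadrature

## 1 Introduction

Consider the problem

$$\min_{x\in R^n}f(x) \tag{1}$$

with a continuously differentiable $f$, and write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$. A conjugate gradient method moves by $x_{k+1}=x_k+\alpha_kd_k$ along the directions $d_0=-g_0$, $d_k=-g_k+\beta_kd_{k-1}$. Lu *et al.* [1] introduced the hybrid choice

$$\beta_k=\begin{cases}\dfrac{g_k^T(g_k-d_{k-1})}{d_{k-1}^T(g_k-g_{k-1})}, & \text{if } \Bigl|1-\dfrac{g_k^Td_{k-1}}{\|g_k\|^2}\Bigr|\le\mu,\\[3mm] \dfrac{\mu\|g_k\|^2}{d_{k-1}^Tg_k-\lambda d_{k-1}^Tg_{k-1}}, & \text{otherwise},\end{cases} \tag{2}$$

for $\sigma<\lambda\le1$ and $0<\mu\le\frac{\lambda-\sigma}{1-\sigma}$. Here $\sigma$ is the second constant in the Wolfe conditions [2],

$$f(x_k+\alpha_kd_k)\le f_k+\rho\alpha_kg_k^Td_k, \tag{3}$$

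$$\nabla f(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{4}$$

Nonmonotone searches, which go back to Grippo *et al.* [3], replace $f_k$ in (3) by a larger reference value. Zhang and Hager [4] use the average

$$Q_{k+1}=\zeta_kQ_k+1,\qquad C_{k+1}=\frac{\zeta_kQ_kC_k+f_{k+1}}{Q_{k+1}},\qquad \zeta_k\in[0,1], \tag{5}$$

and the test

$$f(x_k+\alpha_kd_k)\le C_k+\rho\alpha_kg_k^Td_k. \tag{6}$$

We call $Q_k$ the *memory* of the average.

Li and Yang [5] combined (2) with (4) and (6), and studied the convergence of the resulting method under the usual hypothesis $\rho<\sigma$. Their experiments, however, use $\rho=0.45$ and $\sigma=0.39$. The summability argument behind their global convergence theorem needs only $\rho>0$ and $\sigma<1$. The order of the constants matters at an earlier point, because it guarantees that a stepsize exists. This raises two questions. How far can $\rho$ exceed $\sigma$? Can the slack $C_k-f_k$ pay for the excess?

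Existence for $\rho\le\sigma$ is classical, and so is the possibility of failure for $\rho>\sigma$; see [6, Chapter 3] and Moré and Thuente [7]. On strictly convex quadratics a direct calculation gives the range $\rho\le(1+\sigma)/2$. Analyses of nonmonotone searches such as [4, 8] show that the slack does not destroy convergence. We know of none that determines how much it enlarges the range of admissible constants.

We answer both questions for two classes of functions.

- On polynomials of degree at most $2m$ that are bounded below, the exact limit is $\rho-\sigma\le(1-\sigma)/(m(m+1))$. Beyond it, for $m\ge2$, the method can break down at any prescribed iteration, whatever the weights.
- On smooth strongly convex functions with condition number $\kappa$, the exact limit without slack is $\rho-\sigma\le(1-\sigma)/(1+\sqrt\kappa)$. A constant memory $Q$ and a raised initial value $C_0$ change the order of this limit to $\sqrt{Q/\kappa}$. This is our main result. It assumes $\mu<\frac{\lambda-\sigma}{1-\sigma}$, and its sharpness is proved for the shortest-step rule in unrestricted dimension.

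The polynomial bounds rest on classical extremal properties of quadrature rules [9]. Ahmadi *et al.* [10, Lemma 4] use a quadrature rule in a similar way to bound the integral of a nonnegative polynomial in a higher-order Newton method. Our lower bound on the memory uses the interpolation theorem of Taylor *et al.* [11] and the familiar device of adding one coordinate per iteration [12].

Section 2 states the algorithm and finds the thresholds that hold for all weights. Section 3 determines the memory needed on strongly convex functions. Section 4 evaluates the thresholds for the constants used in [5].

## 2 The algorithm and the existence of stepsizes

We use the algorithm of [5], where $C_0=f_0$ and $Q_0=1$, but allow other initial values.

**Algorithm 1**

Step 1. Choose $x_0\in R^n$, $C_0\ge f_0$, $Q_0\ge1$ and weights $\zeta_k\in[0,1]$. Put $d_0=-g_0$ and $k=0$.

Step 2. If $g_k=0$, stop. Otherwise choose $\alpha_k>0$ satisfying (4) and (6). If there is none, the algorithm *breaks down*.

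Step 3. Put $x_{k+1}=x_k+\alpha_kd_k$, compute $d_{k+1}$ from (2) and $Q_{k+1},C_{k+1}$ from (5), increase $k$ by one, and return to Step 2.

**Assumption 1** The function $f$ is continuously differentiable and bounded below. The constants satisfy $0<\rho<1$, $0<\sigma<\lambda\le1$ and $0<\mu\le1$.

This assumption is in force throughout. By (5) and (6), every run satisfies $f_k\le C_k\le C_0$, so (3) implies (6). Put

$$b_k=-g_k^Td_k,\qquad p_k=\frac{d_k}{b_k},\qquad P_k=\|p_k\|,\qquad \xi=\frac{\mu}{\lambda-(1-\mu)\sigma}. \tag{7}$$

Then $\xi\ge\mu$, and $\xi<1$ exactly when $\mu<\frac{\lambda-\sigma}{1-\sigma}$. The first lemma is a variant of the estimate of Dai and Yuan [13]; see also [1].

**Lemma 2.1** *Let the directions be generated by* (2) *with stepsizes satisfying* (4), *and let* $g_0,\dots,g_k$ *be nonzero. Then* $b_k>0$ *and*

$$P_k^2\le\sum_{j=0}^k\frac{\xi^{2(k-j)}}{\|g_j\|^2}. \tag{8}$$

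*If* $k\ge1$ *and* $\alpha_{k-1}$ *gives equality in* (4), *then*

$$p_k=\xi p_{k-1}-(1-\xi\sigma)\frac{g_k}{\|g_k\|^2}. \tag{9}$$

*Proof* The case $k=0$ is clear. For the inductive step write $b=b_{k-1}>0$, $a=g_k^Td_{k-1}\ge-\sigma b$ and $G=\|g_k\|^2$, so that $b_k=G-\beta_ka$.

In the first branch of (2), $\theta=1-a/G$ satisfies $|\theta|\le\mu$. Hence $a\ge0$, and

$$b_k=G\,\frac{(1-\theta)a+b}{a+b}>0,\qquad \frac{|\beta_k|b}{b_k}=\frac{|\theta|b}{(1-\theta)a+b}\le\mu\le\xi.$$

In the second branch,

$$b_k=G\,\frac{(1-\mu)a+\lambda b}{a+\lambda b}>0,\qquad \frac{\beta_kb}{b_k}=\frac{\mu b}{(1-\mu)a+\lambda b}\le\xi.$$

The component of $p_k$ along $g_k$ has length $1/\|g_k\|$. Its component orthogonal to $g_k$ is that of $(\beta_kb/b_k)p_{k-1}$. Thus $P_k^2\le\xi^2P_{k-1}^2+1/G$, which gives (8).

If $a=-\sigma b$, the second branch applies, with $\beta_kb/b_k=\xi$ and $G/b_k=1-\xi\sigma$. This is (9). □

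Since $f$ is bounded below, (4) holds for some stepsize. Let $\bar\alpha_k>0$ be the smallest one, which we call the *shortest step*. It gives equality in (4), so our existence results also cover the strong Wolfe condition. Define

$$\varphi(t)=\frac{f(x_k+t\bar\alpha_kd_k)-f_k}{\bar\alpha_kb_k},\qquad \psi(t)=-\varphi'(t)-\sigma.$$

Then $\psi(0)=1-\sigma$, $\psi(1)=0$ and $\psi>0$ on $[0,1)$.

**Lemma 2.2** *The shortest step satisfies* (3) *if and only if*

$$\rho-\sigma\le\int_0^1\psi(t)\,dt. \tag{10}$$

*If* $f$ *is convex,* $\rho\ge\sigma$ *and* $\bar\alpha_k$ *violates* (6), *then no stepsize satisfies both* (4) *and* (6).

*Proof* The first claim follows from $-\varphi(1)=\sigma+\int_0^1\psi$. For the second, (4) requires $t\ge1$, and there $\varphi(t)+\rho t$ has derivative at least $\rho-\sigma\ge0$. □

**Theorem 2.1** *Let* $m\ge1$ *and* $\rho_m=\sigma+\dfrac{1-\sigma}{m(m+1)}$.

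(i) *If* $\rho\le\rho_m$ *and* $f$ *is a polynomial of degree at most* $2m$, *then* $\bar\alpha_k$ *satisfies* (3) *at every iteration. Hence no run of Algorithm* 1 *breaks down.*

(ii) *Let* $\rho>\rho_m$. *Fix the weights,* $Q_0$, *the value of* $C_0-f_0$, *and an integer* $K\ge0$, *with* $K=0$ *if* $m=1$. *There are a coercive polynomial of degree* $2m$ *on* $R^{K+1}$ *and a run of Algorithm* 1 *that completes* $K$ *steps and then breaks down.*

*Proof* The Lobatto rule on $[0,1]$ has nodes $0=t_0<t_1<\dots<t_m=1$ and positive weights. It is exact up to degree $2m-1$, and its weight at $0$ is $1/(m(m+1))$. In (i), $\psi$ has degree at most $2m-1$ and is nonnegative on $[0,1]$. Therefore $\int_0^1\psi\ge(1-\sigma)/(m(m+1))$, and (10) holds.

For (ii), take $\delta>0$ and define

$$\psi(t)=\frac{1-\sigma}{1+\delta}(1-t)\Bigl(\delta+\prod_{i=1}^{m-1}(1-t/t_i)^2\Bigr),\qquad \varphi(t)=-\sigma t-\int_0^t\psi. \tag{11}$$

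The polynomial $\varphi$ has degree $2m$, a positive leading coefficient and $\varphi'(0)=-1$. Moreover, $\varphi'(t)\ge-\sigma$ exactly when $t\ge1$. By the Lobatto rule, $-\varphi(1)\to\rho_m$ as $\delta\to0$. Fix $\delta$ so that $\varphi(1)+\rho>0$. Then

$$\varphi(t)+\rho t\ge\varphi(1)+\rho>0\qquad(t\ge1). \tag{12}$$

Choose $\Lambda>0$ with $\Lambda(\varphi(1)+\rho)>C_0-f_0+K$. If $K=0$, take $f(x)=\Lambda\varphi(x/\Lambda)$ and $x_0=0$; then (12) excludes every stepsize.

Now let $m\ge2$ and $K\ge1$. We first prescribe the run. Let $e_0,\dots,e_K$ be the standard basis, and put $g_k=e_k$ and $f_k=-k$ for $k\le K$. The directions given by (2) satisfy $d_k\in-e_k+\operatorname{span}(e_0,\dots,e_{k-1})$, so $b_k=1$ and $g_k^Td_{k-1}=0$. Put $x_0=0$ and $x_{k+1}=x_k+d_k$ for $k<K$. These steps satisfy (3) and (4). Add the data

$$x_{K+1}=x_K+\Lambda d_K,\qquad f_{K+1}=f_K+\Lambda\varphi(1),\qquad g_{K+1}=\sigma e_K.$$

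The points $x_0,\dots,x_{K+1}$ are affinely independent. Let $\ell_0,\dots,\ell_{K+1}$ be their barycentric coordinates. The polynomial

$$H(x)=\sum_{i=0}^{K+1}\ell_i^2\bigl(f_i(3-2\ell_i)+g_i^T(x-x_i)\bigr)$$

has degree at most three, and has value $f_i$ and gradient $g_i$ at $x_i$. Hence

$$f_K+\Lambda\varphi(t)-H(x_K+t\Lambda d_K)=t^2(1-t)^2U(t),$$

where $U$ has degree $2m-4$ and a positive leading coefficient. Define

$$f=H+\ell_K^2\ell_{K+1}^2U(\ell_{K+1})+\sum_{i<K}\ell_i^{2m-2}(1-\ell_i)^2.$$

This function has the prescribed values and gradients, and $f(x_K+t\Lambda d_K)=f_K+\Lambda\varphi(t)$.

Its form of top degree is $c\,\bar\ell_K^2\bar\ell_{K+1}^{2m-2}+\sum_{i<K}\bar\ell_i^{2m}$, where $c>0$ and $\bar\ell_i$ is the linear part of $\ell_i$. Since $\sum_i\bar\ell_i=0$, this form vanishes only at the origin, so $f$ is coercive. Finally, $C_K-f_K\le C_0-f_0+K$. By (12) and the choice of $\Lambda$, no stepsize at iteration $K$ satisfies both (4) and (6). □

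The proof of (ii) applies equally to the max-type reference value of [3], which is at most $f_0$.

Let $\mathcal F(\nu,L)$ be the class of $\nu$-strongly convex functions with $L$-Lipschitz gradient, in any dimension, and put $\kappa=L/\nu$.

**Theorem 2.2** *Consider either*

(a) *the class* $\mathcal F(\nu,L)$, *with* $\tau=1/(1+\sqrt\kappa)$, *or*

(b) *the convex polynomials of degree at most* $2m$, *with* $\tau$ *the smallest node of the* $m$*-point Gauss rule on* $[0,1]$.

*If* $\rho\le\sigma+(1-\sigma)\tau$, *then* $\bar\alpha_k$ *always satisfies* (3). *Otherwise Algorithm* 1 *with* $C_0=f_0$ *breaks down at* $k=0$ *for some member of the class.*

*Proof* We have $\int_0^1\varphi''=1-\sigma$ and $\int_0^1\psi=\int_0^1t\varphi''(t)\,dt$. By (10), the first claim follows from

$$\int_0^1(t-\tau)\varphi''(t)\,dt\ge0.$$

In case (a), $c\le\varphi''\le\kappa c$ almost everywhere for some $c>0$. The integral is therefore at least $c((1-\tau)^2-\kappa\tau^2)/2=0$. Equality holds if $\varphi''=\kappa c$ on $[0,\tau]$ and $\varphi''=c$ elsewhere.

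In case (b), the Gauss rule is exact for the integrand, which is nonnegative at every node. Equality holds if $\varphi''$ is a positive multiple of $\prod(t-s)^2$, where $s$ runs over the other $m-1$ nodes.

Normalize these extremal functions by $\varphi'(0)=-1$ and $\varphi'(1)=-\sigma$. Taking $f$ to be a suitable positive multiple of $\varphi$ and $x_0=0$, we obtain the second claim from Lemma 2.2. □

The ratio $\int_0^1t\varphi''/\int_0^1\varphi''$ compares the two Bregman distances between the ends of the step. In that form it is closely related to the symmetry coefficient of Bauschke *et al.* [14].

## 3 Memory needed on strongly convex functions

We now show how the slack improves Theorem 2.2(a).

**Assumption 2** We have $f\in\mathcal F(\nu,L)$, $\rho>\sigma$ and $\mu<\frac{\lambda-\sigma}{1-\sigma}$. The memory is constant: $Q_0=Q\ge1$ and $\zeta_k=\zeta=1-1/Q$.

Then $0<\xi<1$, and (5) becomes the exponential average $C_{k+1}=\zeta C_k+(1-\zeta)f_{k+1}$, as in Gu and Mo [15]. Put

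$$\varepsilon=\rho-\sigma,\qquad T_k=\alpha_kb_k,\qquad D_k=f_k-f_{k+1},\qquad E_k=C_k-f_k.$$

Thus $x_{k+1}=x_k+T_kp_k$, and (6) reads $E_k+D_k\ge\rho T_k$. Since $E_{k+1}=\zeta(E_k+D_k)$,

$$E_k=\zeta^kE_0+\sum_{i<k}\zeta^{k-i}D_i. \tag{13}$$

Call a step *standard* if it satisfies (4) and $D_k\ge\sigma T_k$. The shortest step is standard. Condition (4) and Lipschitz continuity give $LT_kP_k^2\ge1-\sigma$, so a standard step satisfies

$$D_k\ge\frac{\sigma(1-\sigma)}{LP_k^2},\qquad \|x_{k+1}-x_k\|\le\frac{D_kP_k}{\sigma}. \tag{14}$$

**Theorem 3.1** *There is* $c_1>0$, *depending only on* $\sigma$ *and* $\xi$, *with the following property. Let Assumption* 2 *hold, with*

$$Q\ge c_1\kappa(\rho-\sigma)^2,\qquad C_0\ge f_0+Q\|g_0\|^2/L.$$

*If* $\alpha_0,\dots,\alpha_{k-1}$ *are standard and* $g_k\ne0$, *then* $\bar\alpha_k$ *satisfies* (6). *Consequently a run that takes only standard steps never breaks down. Along such a run, with* $f^*=\min f$,

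$$f_k-f^*\le\Bigl(1-\frac{2\sigma(1-\sigma)(1-\xi^2)}{\kappa}\Bigr)^k(f_0-f^*).$$

*Proof* Let $\bar\zeta=(1+\xi)/2$. If $\zeta<\bar\zeta$, then $Q<2/(1-\xi)$. For $c_1\ge8/((1-\xi)(1-\sigma)^2)$ this gives $\varepsilon\le(1-\sigma)/(2\sqrt\kappa)$, and Theorem 2.2(a) applies. So assume $\zeta\ge\bar\zeta$.

Take $\alpha_k=\bar\alpha_k$ and write $T=T_k$. Strong convexity at $x_{k+1}$ gives $D_k\ge\sigma T+\nu T^2P_k^2/2$. It suffices to show that

$$E_k+\tfrac12\nu T^2P_k^2\ge\varepsilon T. \tag{15}$$

We measure the past by a discounted minimum of the gradient norms,

$$\gamma=\min_{0\le j\le k}\zeta^{j-k}\|g_j\|,$$

attained at an index $J$. Put $B=(1-\xi^2/\bar\zeta^2)^{-1/2}$. Inserting $\|g_j\|\ge\zeta^{k-j}\gamma$ into (8) gives

$$P_i\le B\zeta^{i-k}/\gamma\qquad(0\le i\le k). \tag{16}$$

By (14), $D_i\ge\sigma(1-\sigma)\zeta^{2(k-i)}\gamma^2/(B^2L)$ for $i<k$. Also

$$\zeta^kE_0\ge\zeta^{3k}\frac{Q\gamma^2}{L}\ge\frac{\gamma^2}{L}\sum_{i>k}\zeta^{3i}.$$

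Since $\sum_{i\ge1}\zeta^{3i}\ge\bar\zeta^3Q/3$, formula (13) yields

$$E_k\ge B_1\frac{Q\gamma^2}{L},\qquad B_1=\frac{\sigma(1-\sigma)\bar\zeta^3}{3B^2}. \tag{17}$$

In the first case, $\gamma P_k\ge\sigma/2$. By the inequality of the arithmetic and geometric means and (17),

$$E_k+\tfrac12\nu T^2P_k^2\ge T\sqrt{2\nu E_kP_k^2}\ge T\sqrt{\frac{B_1\sigma^2Q}{2\kappa}}.$$

Thus (15) holds if $c_1\ge2/(B_1\sigma^2)$.

In the second case, $\gamma P_k<\sigma/2$. Here the small gradient $g_J$ limits the length of the step in two ways. Put $a=k-J$, so that $\|g_J\|=\zeta^a\gamma$. Convexity, (14) and (16) give

$$\sigma T\le f_J-f_{k+1}\le\|g_J\|\,\|x_{k+1}-x_J\|\le\zeta^a\gamma\Bigl(TP_k+\frac1\sigma\sum_{i=J}^{k-1}D_iP_i\Bigr)\le\frac{\sigma T}{2}+\frac B\sigma\sum_{i=J}^{k-1}D_i.$$

The last sum is at most $\zeta^{-a}E_k$ by (13). Hence

$$T\le\frac{2B}{\sigma^2}\,\zeta^{-a}E_k. \tag{18}$$

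On the other hand, $\sigma T\le f_J-f^*\le\|g_J\|^2/(2\nu)$. With (17) this gives

$$T\le\frac{\kappa}{2\sigma B_1Q}\,\zeta^{2a}E_k. \tag{19}$$

Multiplying the square of (18) by (19) eliminates $a$. Since $\varepsilon<1$,

$$(\varepsilon T)^3\le\varepsilon^2T^3\le\frac{2B^2}{\sigma^5B_1}\,\frac{\kappa\varepsilon^2}{Q}\,E_k^3.$$

Thus (15) holds if $c_1\ge2B^2/(\sigma^5B_1)$.

For the rate, note that $\|g_j\|^2\ge2\nu(f_k-f^*)$ for $j\le k$. Then (8) gives $P_k^{-2}\ge2\nu(1-\xi^2)(f_k-f^*)$, and the first inequality in (14) completes the proof. □

To show that this much memory is necessary, we construct a long run of short steps followed by a line on which the slope stays just steeper than (4) allows. We use the following result.

**Lemma 3.1** ([11, Theorem 4]) *Let* $0<\nu<L$. *Finitely many triples* $(x_i,g_i,f_i)$ *are the points, gradients and values of some* $f\in\mathcal F(\nu,L)$ *if and only if, for all* $i,j$,

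$$V_{ij}:=f_i-f_j-g_j^T(x_i-x_j)\ge\frac{\|g_i-g_j\|^2+\nu L\|x_i-x_j\|^2-2\nu(g_i-g_j)^T(x_i-x_j)}{2(L-\nu)}.$$

When $L\ge2\nu$, the right-hand side is at most $\frac2L\|g_i-g_j\|^2+2\nu\|x_i-x_j\|^2$.

**Lemma 3.2** *Let* $0<\xi<1$. *There are* $c_2\in(0,1]$ *and* $c_3\in(0,1/5]$, *depending only on* $\sigma$ *and* $\xi$, *with the following property. Let* $K\ge2$, $q<1$ *and* $\sqrt{1-q}\le\delta\le c_3$. *Put* $L=2/c_2$ *and* $\nu=c_2(1-q)/2$. *Then there are* $f\in\mathcal F(\nu,L)$ *on* $R^{K+3}$ *and a point* $x_0$ *such that the iteration* (2) *with shortest steps satisfies*

$$\|g_0\|\le1,\qquad D_k\le q^{2k}\ \ (k<K),\qquad T_K=\frac{\delta q^{2K}}{1-q},\qquad D_K=(\sigma+\delta)T_K.$$

*Proof* For $q\in[(1+\sigma)/2,1]$ put $\eta=\xi q$, and define $h>0$, $N$ and $r$ by

$$(1-\eta)(q-\sigma)h^2=q^2+q\eta(1+q^2)+\sigma(1+q^2+q\eta), \tag{20}$$

$$N=(1-\eta)h^2+1+q^2+q\eta,\qquad r=(1-\eta)h^2/N<1.$$

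On this interval, $h$ and $N$ are bounded above and below by positive constants. Equation (20) is equivalent to

$$r-\frac qN=\frac\sigma q+\frac{\eta(1+q^2)}{N}. \tag{21}$$

Choose $c_3\in(0,1/5]$ with $2c_3\le\eta/N$ on the whole interval. Then $\sigma+2c_3\le r-q/N<1$. In particular $c_3<(1-\sigma)/2$, so every $q$ allowed in the lemma lies in the interval. Below, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\sigma$ and $\xi$.

*The run.* Let $e,u_0,\dots,u_{K+1}$ be an orthonormal basis, and put $\omega=(1-\eta)(1-q)/N$. For $0\le k\le K$ define

$$t_k=\frac{hq^k}{1-q},\qquad x_k=t_ke+q^ku_k,\qquad f_k=\frac{\omega t_k^2}{2},\qquad z_k=-he+qu_{k+1}-u_k,\qquad p_k=q^{-k}z_k.$$

The gradients are

$$g_0=-\frac{z_0}{\|z_0\|^2},\qquad g_k=\frac{q^k}{N}(\eta z_{k-1}-z_k)\quad(1\le k\le K).$$

With $T_K=\delta q^{2K}/(1-q)$, the last triple is

$$x_{K+1}=x_K+T_Kp_K,\qquad f_{K+1}=f_K-(\sigma+\delta)T_K,\qquad g_{K+1}=\frac{\sigma q^K}{h}e.$$

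For $k<K$ we have $x_{k+1}-x_k=q^{2k}p_k$ and $D_k=r(1+q)q^{2k}/2\le q^{2k}$. Also $\|g_0\|\le1$.

The inner product $z_i^Tz_j$ equals $h^2+1+q^2$ if $i=j$, equals $h^2-q$ if $|i-j|=1$, and equals $h^2$ otherwise. Together with (21), this gives

$$g_k^Tp_k=-1,\qquad g_{k+1}^Tp_k=-\sigma\qquad(0\le k\le K). \tag{22}$$

For $1\le k\le K$, the vector $g_k$ is a positive multiple of $\xi p_{k-1}-p_k$. Taking the inner product with $g_k$ and using (22) determines the multiple, and shows that (9) holds. Moreover, $p_0=-g_0/\|g_0\|^2$. If a strictly convex function interpolates the data, then (22) identifies each step as the shortest one. By Lemma 2.1, the data are then the iterates of (2).

*The last direction.* We claim that

$$-g_j^Tp_K\ge\sigma+2c_3\qquad(0\le j\le K). \tag{23}$$

The left-hand side equals $1$ for $j=K$, equals $(r-q/N)/q$ for $j=K-1$, and equals $q^{j-K}r$ for $1\le j\le K-2$. For $j=0$ it equals $q^{-K}h^2/\|z_0\|^2$, which is at least $r$ because $N\ge(1-\eta)\|z_0\|^2$. This proves (23).

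*Interpolation.* For $i,j\le K$ put $R_{ij}=(1-q)(t_i-t_j)^2$. Then

$$\omega(t_i-t_j)^2\gtrsim R_{ij}\gtrsim(q^i-q^j)^2,\qquad\text{and so}\qquad q^{2i}\lesssim R_{ij}+q^{2j}. \tag{24}$$

We have $e^Tg_j=\omega t_j$ for $1\le j\le K$, while $e^Tg_0\ge\omega t_0$ and $t_0\ge t_i$. Furthermore, $u_j^Tg_j\gtrsim q^j$, and $u_i^Tg_j\le0$ for $i\ne j$. Therefore, for distinct $i,j\le K$,

$$V_{ij}\ge\frac\omega2(t_i-t_j)^2+q^ju_j^Tg_j\gtrsim R_{ij}+q^{2i}+q^{2j}.$$

Since $\|g_j\|\lesssim q^j$ and $\|x_i-x_j\|^2=(t_i-t_j)^2+q^{2i}+q^{2j}$, it follows that

$$V_{ij}\gtrsim\|g_i-g_j\|^2+(1-q)\|x_i-x_j\|^2. \tag{25}$$

It remains to treat the pairs that contain $K+1$. Let $j\le K$. Since $\omega t_K=rq^K/h\ge\sigma q^K/h$ and $t_j\ge t_K$,

$$V_{j,K+1}=f_j-f_K-\frac{\sigma q^K}{h}(t_j-t_K)+\delta T_K\ge\frac\omega2(t_j-t_K)^2+\delta T_K.$$

By (23) and $\delta\le c_3$,

$$V_{K+1,j}=V_{Kj}+(-g_j^Tp_K-\sigma-\delta)T_K\ge\frac\omega2(t_j-t_K)^2+\delta T_K.$$

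Now $\delta T_K\ge q^{2K}$ because $\delta^2\ge1-q$, and

$$(1-q)\|x_{K+1}-x_K\|^2=\|z_K\|^2\delta T_K.$$

Using (24), $\|g_{K+1}\|\lesssim q^K$ and the triangle inequality, we obtain (25) for these pairs too.

Let $c_2\in(0,1]$ be a constant for which (25) holds for all pairs. Lemma 3.1 applies with $L=2/c_2$ and $\nu=c_2(1-q)/2$, and provides $f$. □

**Theorem 3.2** *There is* $c_0>0$, *depending only on* $\sigma$ *and* $\xi$, *with the following property. Let the parameters satisfy Assumption* 2, *with*

$$Q\le c_0\kappa(\rho-\sigma)^2.$$

*For every* $\Gamma\ge0$ *there are a function* $f\in\mathcal F(\nu,L)$ *with* $L/\nu=\kappa$, *in a sufficiently high dimension, and a point* $x_0$ *such that Algorithm* 1 *with shortest steps and* $C_0=f_0+\Gamma\|g_0\|^2/L$ *breaks down.*

*Proof* Put

$$c_0=\frac{c_2^2c_3^2}{4},\qquad 1-q=\frac{4}{c_2^2\kappa},\qquad \delta=\sqrt{Q(1-q)}.$$

Then $\sqrt{1-q}\le\delta\le c_3\varepsilon$. Lemma 3.2 therefore applies for every $K\ge2$, and it gives $L/\nu=\kappa$ and $\delta T_K=Qq^{2K}$.

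Since $1-q=\delta^2/Q\le1/(4Q)$, we have $q^2-\zeta\ge1/(2Q)$. By (13),

$$E_K\le\zeta^K\frac\Gamma L+q^{2K}\sum_{i\ge1}\Bigl(\frac\zeta{q^2}\Bigr)^i\le\zeta^K\frac\Gamma L+2Qq^{2K}.$$

The constant $L$ does not depend on $K$, and $\zeta<q^2$. For large $K$ we thus have $E_K\le3Qq^{2K}=3\delta T_K$. As $4\delta<\varepsilon$,

$$E_K+D_K\le(\sigma+4\delta)T_K<\rho T_K.$$

So the shortest step violates (6) at iteration $K$. By Lemma 2.2, the algorithm breaks down at the first iteration where such a violation occurs. □

Theorems 3.1 and 3.2 show that the memory required by the shortest-step rule has the order $\kappa(\rho-\sigma)^2$. Up to constants, a memory $Q$ has the same effect as dividing the condition number by $Q$, and $Q\ge c_1\kappa$ makes every $\rho<1$ admissible. Raising $C_0$ cannot be avoided in general, by Theorem 2.2(a), and it cannot replace memory, by Theorem 3.2. We do not know whether another rule for selecting the step, or a bound on the dimension, reduces the memory needed.

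## 4 Numerical values of the thresholds

Table 1 evaluates Theorems 2.1 and 2.2(b) at $\sigma=0.39$, the value used in [5]. The entries come from the formulas and not from computational experiments.

**Table 1 Largest admissible $\rho$ for $\sigma=0.39$ and $C_0=f_0$, rounded to four decimals**

| Degree | 2 | 4 | 6 | 8 |
|---|---|---|---|---|
| Polynomials bounded below | 0.6950 | 0.4917 | 0.4408 | 0.4205 |
| Convex polynomials bounded below | 0.6950 | 0.5189 | 0.4587 | 0.4324 |

The choice $\rho=0.45$ is therefore safe on every quartic that is bounded below, in every dimension. This covers many of the test problems in [5], including WOODS, EXTROSNB, ARWHEAD, ENGVAL1 and the Powell singular function. It is also safe on convex sextics that are bounded below, and on $\mathcal F(\nu,L)$ for $\kappa\le(55/6)^2\approx84$.

It is not safe on all sextics. Taking $m=3$ and $\delta=0.01$ in (11) gives the coercive polynomial with $f(0)=0$ and

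$$f'(x)=-0.39-\frac{61}{101}(1-x)\bigl((1-5x+5x^2)^2+0.01\bigr).$$

From $x_0=0$ we have $d_0=1$. Condition (4) requires $\alpha_0\ge1$, whereas $f(1)\approx-0.4434>-0.45$ and $f(x)+0.45x$ increases for $x\ge1$. With the constants of [5], Algorithm 1 cannot take its first step. This does not imply that any of the runs reported there broke down.

Finally, those runs use $\mu=0.5$ and $\lambda=0.6$, for which $\xi=100/81>1$. These values are covered by Section 2, but they lie outside the range $\mu\le\frac{\lambda-\sigma}{1-\sigma}$ assumed for (2) in [5], and outside Assumption 2.
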